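\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{indentfirst}
\makeatletter
\renewcommand\section{\@startsection{section}{1}{\z@}{-3.5ex \@plus -1ex \@minus -.2ex}{2.3ex \@plus .2ex}{\centering\normalfont\Large\bfseries}}
\makeatother
\newcommand{\st}[1]{\par\medskip\textbf{#1:}}
\newcommand{\pf}{\par\smallskip\textbf{Proof:} }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Pow}{\mathcal P}
\newcommand{\LL}{\mathfrak L}
\newcommand{\BB}{\mathcal B}
\newcommand{\UU}{\mathfrak U}
\newcommand{\Cmp}{\mathcal S}
\newcommand{\val}{\operatorname{val}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\tr}{\mathbf t}
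\newcommand{\fa}{\mathbf f}
\begin{document}

\begin{center}\LARGE\bfseries Preorder-Preserving First-Order\\ Preference Liftings Have No Finite Basis\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} A preference lifting turns a preorder on worlds into a comparison between sets of worlds. Many first-order liftings are transitive by construction: they are assembled from tests on single sets by operations such as the Hoare and Smyth liftings, intersection and lexicographic priority. We prove that no finite list of first-order operations of this kind is complete. For every $d$ we give a first-order lifting that preserves preorders on all frames, is conservative on singletons, and differs from the Egli--Milner lifting only by breaking ties. Even on finite frames, it is not equivalent to any lifting obtained from first-order tests by nesting preorder-preserving first-order constructors with at most $d$ nested quantifier blocks each. There is no bound on the complexity of the tests, on the number of constructors or on the depth of nesting. The frames used in the proof contain incomparable worlds.

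\noindent\textbf{Keywords:} preference lifting; preservation of preorders; common-test form; finite basis; locality

\section{Introduction}

\subsection{Overview}

A preference order on possible worlds does not by itself say how to compare propositions. A \emph{lifting} supplies the missing rule, and a basic requirement is that the resulting comparison should again be reflexive and transitive. Chang~\cite{chang} shows that it is undecidable whether a first-order lifting meets this requirement, and gives a sufficient condition, the \emph{common-test form}
\[
\bigwedge_{i=1}^{k}\forall\bar z\,\bigl(\eta_i(A,\bar z)\rightarrow\eta_i(B,\bar z)\bigr).\tag{CT}
\]
Here $B$ is at least as good as $A$ when it passes every test that $A$ passes. Chang also notes that the condition is not necessary. This leaves the question of what must be added to common tests in order to obtain all preorder-preserving liftings.

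For example, suppose an agent regards each proposition as a family of plans, and each plan as a set of outcomes. She compares outcomes by common tests. She compares plans by asking that every outcome of the better plan improve on some outcome of the worse. She compares propositions by asking that every plan in the worse one be matched by a plan in the better one, and she breaks ties by a second criterion. Her preference is transitive because each step turns preorders into a preorder. One might hope that finitely many such steps account for every transitive first-order rule. Undecidability does not exclude this, since it may be undecidable whether a given rule can be rewritten in that form.

We show that there is no such finite list. We call any first-order operation that turns preorders into a preorder on sets a \emph{constructor}; Section 2 makes this precise. The \emph{depth} of a formula counts nested blocks of quantifiers.

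\st{Main Theorem} \emph{For every $d$ there is a singleton-conservative, preorder-preserving first-order lifting $\theta_d$ with the following property. Every lifting generated from first-order tests by constructors of depth at most $d$ disagrees with $\theta_d$ on two nonempty subsets of some finite frame.}
\medskip

Counting quantifiers is not enough to prove this. The tests are arbitrary, and the Hoare and Smyth constructors already reproduce every first-order sentence inside a generated comparison (Proposition 2.6). The obstruction lies in the reason why $\theta_d$ is transitive. Under $\theta_d$ an agent is indifferent between different numerals for the same numbers. We show that along a long chain of such indifferences a definable preorder loses its local information about how two sets are related. A constructor must preserve transitivity for all input preorders, including ones from which this information has been deleted, and a constructor of small depth cannot recover what $\theta_d$ needs.

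Section 2 defines constructors and generation. Section 3 constructs $\theta_d$ and proves that it preserves preorders. Section 4 proves that it is not generated.

\subsection{Related Work}

Particular liftings and their order properties are studied in preference logic~\cite{liu,vb24}, in the ranking of sets~\cite{bbp} and in knowledge representation~\cite{btw}. Two results suggest that a finite basis might exist. Andr\'eka, Ryan and Schobbens~\cite{ars} generate all finitary priority operators on preference relations from two binary ones. Van Benthem~\cite{vb98} gives a finite basis for the first-order operations that are safe for bisimulation. In a different setting, Rosendal~\cite{rosendal} obtains a cofinal family of Borel preorders by transfinitely iterating a jump of Hoare type.

Two earlier papers are closest to this one. Bogaerts, ten Cate, McLean and Van den Bussche~\cite{bcmv} prove that the function-preserving fragment of Tarski's relation algebra is not finitely generated. On their counterexample, operations of bounded quantifier rank never leave a fixed finite set of relations. Our intermediate comparisons have unbounded arity and complexity, so a different invariant is needed. Benedikt and Hrushovski~\cite{bh} study definable equivalence relations between models. They distinguish those given by preserving first-order formulas, which are the symmetric counterpart of (CT), from nested and real-valued variants. They also show that real-valued invariants can be invisible to first-order formulas. That phenomenon is one ingredient of our example. Our theorem concerns arbitrary families of constructors of bounded depth, and so is not tied to a particular form of invariant.

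The construction uses several known devices. That equality of numbers written in a redundant base can be checked locally is an instance of expansiveness, familiar from finitely presented dynamical systems~\cite{fried}. Our certificates are a variant of the sink function~\cite{cms}. The alternating trees are of the kind used for quantifier and circuit hierarchies~\cite{ch,sipser}. The argument by small steps in Lemma 4.4 is similar in spirit to Hjorth's turbulence~\cite{hjorth}. Table 1.1 lists some familiar operations in the form used below. The last three are the usual operations on preorders when $P$ and $Q$ are singletons.

\begin{center}\small
\begin{tabular}{@{}llc@{}}
\toprule
Constructor & Sentence $\kappa(P,Q)$ & Depth\\
\midrule
Inclusion & $\forall p\in P\,(p\in Q)$ & 1\\
Hoare & $\forall p\in P\,\exists q\in Q\,(p\preceq_1 q)$ & 2\\
Smyth & $\forall q\in Q\,\exists p\in P\,(p\preceq_1 q)$ & 2\\
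Egli--Milner & Hoare $\wedge$ Smyth & 2\\
Converse & $\forall p\in P\,\exists q\in Q\,(q\preceq_1 p)$ & 2\\
Intersection & $\forall p\in P\,\exists q\in Q\,(p\preceq_1 q\wedge p\preceq_2 q)$ & 2\\
Priority & $\forall p\in P\,\exists q\in Q\,(p\preceq_1 q\wedge(q\preceq_1 p\rightarrow p\preceq_2 q))$ & 2\\
\bottomrule
\end{tabular}

\medskip Table 1.1: Some Constructors
\end{center}

\section{Syntax and Semantics}

This section says what it means to build a lifting from tests and constructors. Since the theorem is negative, the definition is deliberately generous.

\subsection{Liftings and Constructors}

\st{Definition 2.1} A \emph{frame} is a nonempty set $W$ with a preorder $\le$. A \emph{lifting} is a first-order sentence $\theta(A,B)$ in $\le$, $=$ and two unary predicates. It is \emph{preorder-preserving} if it defines a preorder on the nonempty subsets of every frame. It is \emph{singleton-conservative} if $\theta(\{a\},\{b\})$ is always equivalent to $a\le b$. Two liftings are \emph{finitely equivalent} if they agree on all pairs of nonempty subsets of finite frames.
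\medskip

Quantifier-free formulas have \emph{depth} $0$. A Boolean combination of formulas $\exists\bar x\,\varphi$, with $\varphi$ of depth at most $d$ and $\bar x$ any finite tuple, has depth at most $d+1$.

\st{Definition 2.2 (Constructors)} Let $\tau$ be a finite relational signature with a unary symbol $O$, distinguished binary symbols $\preceq_1,\dots,\preceq_m$ ($m\ge0$), and possibly other symbols. An \emph{input} is a $\tau$-structure in which each $\preceq_i$ is a preorder. A \emph{constructor} is a first-order sentence $\kappa(P,Q)$ in $\tau$, equality and two new unary predicates, such that all its quantifiers are relativized to $O\cup P\cup Q$ and it defines a preorder on the subsets of every finite input.
\medskip

Thus a constructor may inspect the two sets being compared and a common background $O$. We ask for a preorder only on finite inputs. This admits more constructors and so strengthens the theorem.

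\subsection{Generated Comparisons}

Intermediate comparisons may relate sets with parameters, such as a proposition together with one of its plans.

\st{Definition 2.3 (Items and Tests)} A \emph{sort} is an expression $W^r$ or $\Pow(W)\times W^r$, with $r\ge0$. A \emph{space} is a formal finite disjoint union of sorts. Its elements over a frame are called \emph{items}. An item $\bar a$ is \emph{bare}, and an item $(X,\bar a)$ is \emph{owned} by $X$.

A relation on a space is \emph{definable} if, for each choice of sorts for its arguments, it is given by a first-order formula in the tuples, with unary predicates for the owners. It is a \emph{test} if each of these formulas is a Boolean combination of formulas that mention at most one of the owners. A \emph{comparison} is a definable binary relation that is a preorder over every finite frame.

\st{Definition 2.4 (Generation)} Let $\mathcal K$ be a family of constructors. The comparisons \emph{generated} by $\mathcal K$ are given by two rules.
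\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item Every comparison that is a test is generated.
\item Let $\kappa\in\mathcal K$, and let $S_1,\dots,S_m$ be generated comparisons on a space $U$. Interpret $\preceq_i$ as $S_i$, interpret $O$ as the set of bare items of $U$, and interpret the other symbols of $\tau$ by tests on $U$. Let $U'$ be a space. To each item $v$ of $U'$ assign a set $P_v$ of items of $U$, each bare or with the same owner as $v$. For each pair of sorts, membership in $P_v$ must be given by a first-order formula in the two tuples and the owner of $v$, if any. Then the relation on $U'$ defined by
\[
S(v,v')\iff\kappa(P_v,P_{v'})
\]
is generated.
\end{enumerate}
A \emph{generated lifting} is a generated comparison on the space $\Pow(W)$.
\medskip

The relation in (G2) is a preorder over finite frames by Definition 2.2. It is definable because a quantifier over $O\cup P_v\cup P_{v'}$ amounts to finitely many quantifiers over tuples of worlds.

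\st{Proposition 2.5} Every lifting of the form (CT) is generated by Inclusion. Every preorder-preserving lifting of depth at most $d$, where $d\ge1$, agrees on nonempty sets with a lifting generated by one constructor of depth at most $d$.

\pf For (CT), use one bare sort for each $i$, and let $P_A$ contain the tuples $\bar z$ of the $i$th sort that satisfy $\eta_i(A,\bar z)$. For a preorder-preserving $\theta$, let $\kappa$ say that $P\cap O$ and $Q\cap O$ are both empty, or are both nonempty and satisfy $\theta$ in $(O,\preceq_1)$. Apply (G2) with $U=W$, with $\le$ as $S_1$, and with $P_A=A$.\eop

\st{Proposition 2.6} Let $\varphi(A,B,\bar z)$ be any first-order formula, with $|\bar z|=r$. The Hoare and Smyth constructors generate a comparison on a left and a right copy of $\Pow(W)\times W^r$ in which a left item $(A,\bar a)$ is below a right item $(B,\bar b)$ exactly when $\bar a=\bar b$ and $\varphi(A,B,\bar a)$.

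\pf We use induction on a prenex form. If $\varphi$ is quantifier-free, relate left items to right items as required, and relate two items on the same side when they have the same tuple and their owners agree on it. This is a preorder and a test. For a universal quantifier, assign to $(X,\bar a)$ the set of all items $(X,\bar az)$ on the same side, and apply Hoare. For an existential quantifier, first apply Hoare with singletons on the left and these sets on the right. Then apply Smyth with these sets on the left and singletons on the right.\eop

\subsection{Model-Theoretic Tools}

All signatures below are finite and relational. We use three standard tools.

\emph{Games.} Write $(M,\bar a)\equiv_k(M',\bar a')$ if Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game in which each move is a finite tuple of any length. The two sides then satisfy the same formulas of depth at most $k$.

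\emph{Locality.} Two elements are adjacent if they occur together in a tuple of some relation. Gaifman's theorem~\cite{gaifman} implies that every formula $\varphi(\bar x)$ has a \emph{radius} $\rho$ with the following property. If $M$ and $M'$ are elementarily equivalent, and an isomorphism between the $\rho$-neighbourhoods of $\bar a$ and $\bar a'$ sends $\bar a$ to $\bar a'$, then $M\models\varphi(\bar a)$ if and only if $M'\models\varphi(\bar a')$.

\emph{Pseudofiniteness.} A structure is \emph{pseudofinite} if every sentence true in it has a finite model. The pure set $\N$ is pseudofinite. So is any structure interpreted with parameters in a pseudofinite one, where interpretations may use tuples and finitely many tags. A disjoint union of pseudofinite structures is also pseudofinite. Indeed, given a quantifier rank $q$, replace each summand by a finite structure with the same theory of rank $q$, and keep at most $q$ summands for each of the finitely many theories.

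\section{A Preorder-Preserving Lifting}

Fix $d$ and put $D=2d+2$. We first define a comparison of digit assignments on auxiliary structures, and then code it in frames.

\subsection{Boards and Certificates}

\st{Definition 3.1} A \emph{board} is a set $M$ of \emph{points} with a permutation $s$, treated as a binary relation, and binary relations $H,T,F,E_0,\dots,E_{D-1}$ such that:
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item $s$ is an automorphism;
\item $H$ and the $E_k$ are equivalence relations, and $E_k\subseteq E_0$;
\item if $H(p,p')$, then either $T(p,\cdot)=T(p',\cdot)$ and $F(p,\cdot)=F(p',\cdot)$, or some $q$ satisfies $T(p,q)$ and $F(p',q)$.
\end{enumerate}
The $H$-classes are called \emph{layers} and the $E_0$-classes \emph{cells}.
\medskip

For a \emph{digit assignment} $a:M\to\{0,1,2,3\}$ put
\[
x_a(p)=\sum_{j\ge0}a(s^jp)\,3^{-j-1}\in\mathbb R/\Z,
\]
so that $x_a(sp)=3x_a(p)$. Let $\hat x_a(p)$ be the sum of the first four terms. The omitted tail lies in $[0,1/54]$. Write $\|\cdot\|$ for the distance to $0$ in $\mathbb R/\Z$. For $\varepsilon\in\{0,1/2\}$, we say that $p$ \emph{reads} $\varepsilon$ for the pair $(a,b)$ if
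\[
\|\hat x_b(p)-\hat x_a(p)-\varepsilon\|\le 1/27 .
\]
This is a first-order condition on the digits. A point has at most one reading and may have none.

\st{Lemma 3.2} (i) If $p$ and $sp$ both have readings for $(a,b)$, the readings are equal, and $p$ has the same reading for $(a',b)$ whenever $x_{a'}=x_a$. (ii) We have $x_a=x_b$ if and only if every point reads $0$ for $(a,b)$.

\pf Put $\delta=x_b-x_a$. It differs from $\hat x_b-\hat x_a$ by at most $1/54$. If $p$ reads $\varepsilon$ and $sp$ reads $\varepsilon'$, then $\|\delta(p)-\varepsilon\|$ and $\|\delta(sp)-\varepsilon'\|$ are at most $1/18$. Since $3\varepsilon=\varepsilon$ in $\mathbb R/\Z$,
\begin{equation}\label{expand}
\|\delta(sp)-\varepsilon\|=3\,\|\delta(p)-\varepsilon\|\le1/6 .
\end{equation}
As $1/6+1/18<1/2$, we get $\varepsilon=\varepsilon'$. Then \eqref{expand} gives $\|\delta(p)-\varepsilon\|\le1/54$. The pair $(a',b)$ has the same $\delta$, so $p$ reads $\varepsilon$ for it. This proves (i).

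If every point reads $0$, then \eqref{expand} gives $\|\delta(s^kp)\|=3^k\|\delta(p)\|$ for all $k$, so $\delta=0$. The converse follows from the bound on the tail.\eop

Let $\psi_D(q)$ say that $q$ reads $0$, and for $k<D$ put
\[
\psi_k(q):=\forall q'\,\bigl(E_k(q,q')\rightarrow\neg\psi_{k+1}(q')\bigr).
\]
The value of $\psi_0$ is constant on each cell and depends only on the relations and readings inside that cell.

\st{Definition 3.3} Fix a pair $(a,b)$. A cell is \emph{legible} if all its points have readings. A legible cell is \emph{true} if $\psi_0$ holds on it, and \emph{false} otherwise. A point $p$ is a \emph{certificate} if every $q$ with $T(p,q)$ lies in a true cell and every $q$ with $F(p,q)$ lies in a false cell. We write $\Win(a,b)$ if every layer contains a certificate.

\st{Lemma 3.4} If $\Win(a,b)$ and $x_{a'}=x_a$, then $\Win(a',b)$.

\pf Suppose a cell $C$ and its image $sC$ are both legible for $(a,b)$. By Lemma 3.2(i) and (B1), they have the same truth value, and $C$ keeps this truth value for $(a',b)$.

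Let $p$ be a certificate for $(a,b)$. The layer of $sp$ contains a certificate, which we write as $sp'$ with $H(p,p')$. If some $q$ satisfied $T(p,q)$ and $F(p',q)$, its cell $C$ would be true and $sC$ would be false, which is impossible. By (B3), $T(p,\cdot)=T(p',\cdot)$ and $F(p,\cdot)=F(p',\cdot)$. Hence, for every cell $C$ meeting one of these sets, both $C$ and $sC$ are legible. So $p$ is a certificate for $(a',b)$.\eop

\subsection{Preservation of Preorders}

List $s,H,T,F,E_0,\dots,E_{D-1}$ as $R_1,\dots,R_{D+4}$. A \emph{cluster} of a frame is an indifference class. From any frame we decode a structure whose points are the clusters of size $4$. In it, $R_i(p,q)$ holds if, for some cluster $z$ of size $1$, there are a cluster of size $5$ above $q$ and $z$ and a cluster of size $5+i$ above $p$ and $z$. Let $\Phi$ be a first-order sentence saying that $\le$ is a preorder and the decoded structure is a board.

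A set $X\subseteq W$ has the digits $a_X(p)=\max(|X\cap p|-1,0)$. It is \emph{upper} if it includes a cluster of size $2$, and \emph{lower} otherwise. Let $\theta^*(A,B)$ say that $\Phi$ fails or one of the following holds:
\begin{itemize}
\item $A$ and $B$ are lower and $x_{a_A}=x_{a_B}$;
\item $A$ and $B$ are upper and $a_A=a_B$;
\item $A$ is lower, $B$ is upper and $\Win(a_A,a_B)$.
\end{itemize}
This is first-order by Lemma 3.2(ii). With $\EM$ the Egli--Milner lifting of $\le$, put
\[
\theta_d(A,B):=\EM(A,B)\wedge\bigl(\EM(B,A)\rightarrow\theta^*(A,B)\bigr).
\]

\st{Theorem 3.5} The lifting $\theta_d$ is preorder-preserving and singleton-conservative. It agrees with $\EM$ on all pairs that are not tied under $\EM$.

\pf The relation $\theta^*$ is reflexive. For its transitivity, the only nontrivial case has two lower sets followed by an upper set, and this is Lemma 3.4. Since $\EM$ is a preorder, $\theta_d$ is reflexive. Suppose $\theta_d(A,B)$ and $\theta_d(B,C)$. Then $\EM(A,C)$. If also $\EM(C,A)$, the three sets are tied under $\EM$, so $\theta^*(A,B)$ and $\theta^*(B,C)$, and hence $\theta^*(A,C)$. Thus $\theta_d$ is transitive. Singletons are lower and have all digits $0$, so $\theta_d$ agrees with $\EM$ on them. The last assertion is immediate from the definition.\eop

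Every board $M$ is decoded from a frame $W(M)$, built as follows. Let $R_0$ be equality. For each point $p$ take a cluster $p$ of size $4$ and a cluster $p^\circ$ of size $1$. For each $i\ge0$ and $(p,q)\in R_i$ take a cluster of size $5+i$ and place it above $p$ and $q^\circ$. Add one isolated cluster of size $2$, and number the worlds in each cluster.

A digit assignment $a$ determines a \emph{standard lower set} and a \emph{standard upper set} in $W(M)$. Both contain the first $a(p)+1$ worlds of each cluster $p$ of size $4$. The lower set contains the first world of the isolated cluster, and the upper set contains both. All other clusters are included in full. Standard sets meet every cluster, so they are tied under $\EM$, and $\theta_d$ agrees with $\theta^*$ on them.

\section{Nonexistence of a Finite Basis}

Let $\sigma$ be a lifting generated by constructors of depth at most $d$. Let $\Cmp$ be the finite set consisting of the comparisons in a derivation of $\sigma$ and their converses. We build one infinite board adapted to $\Cmp$. Pseudofiniteness will bring the conclusion back to finite frames.

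\subsection{The Countermodel}

For any board $M$, a world of $W(M)$ is specified by a tag from a fixed finite set and at most two points. So an item is specified by its owner, if any, a tag, and a tuple of points, called its \emph{support}. Let $r\ge1$ bound the lengths of supports in all spaces of the derivation.

Let $S\in\Cmp$, let $u$ be owned by the standard lower set of $a$, and let $w$ be owned by the standard upper set of $b$. For fixed tags, $S(u,w)$ translates into a first-order formula about the supports in $(M,a,b)$, where digits are treated as unary predicates. These finitely many formulas do not depend on $M$. Let $\rho$ be a radius for all of them, and put
\[
\ell=3r(2\rho+1),\qquad L=2\ell .
\]

Let $\Omega=\{0,1,2,3\}^{\Z/L}$ be the set of cyclic \emph{words}, and put $\val(\alpha)=\sum_{j\ge0}\alpha_j3^{-j-1}\in\mathbb R/\Z$, with indices modulo $L$. The values of words form the subgroup of order $3^L-1$, which contains $1/2$. A \emph{carry} replaces two cyclically consecutive digits $t,0$, where $t\ge1$, by $t-1,3$. It does not change the value. Let $\Gamma$ be the set of pairs $\gamma=(\gamma^0,\gamma^1)$ of words that are equal or differ by one carry, in either direction.

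A \emph{line} is a tuple
\[
\lambda=(c,i,j,\nu,\gamma,y),\qquad c,i,j,y\in\N,\quad i\ne j,\quad\nu\in\N^D,\quad\gamma\in\Gamma .
\]
The lines with given $c$ form a \emph{component}, those with given $c,i,j$ a \emph{stack}, and those with given $c,i,j,\nu$ a \emph{block}. We view the blocks of a stack as the leaves of a tree of height $D$.

From now on, $M$ is the following board. Its points are the pairs $(\lambda,n)$ of a line and a \emph{position} $n\in\Z/L$, and $s(\lambda,n)=(\lambda,n+1)$. Two points are in the same layer if they have the same component and position. The remaining relations hold only within a layer:
\begin{itemize}
\item $E_k(p,q)$ if $p,q$ have the same stack and the same first $k$ entries of $\nu$;
\item $T(p,q)$ if $i(q)=i(p)$, and $F(p,q)$ if $j(q)=i(p)$.
\end{itemize}
For (B3), if $i(p)\ne i(p')$, take $q$ with $i(q)=i(p)$ and $j(q)=i(p')$.

For $e\in\{0,1\}$, let $A^e$ be the standard lower set with digit $\gamma^e_n$ at $(\lambda,n)$, where $\gamma$ is the entry of $\lambda$. A \emph{filling} $B$ assigns a word $B(\lambda)$ to each line. We identify it with the standard upper set having digit $B(\lambda)_n$ at $(\lambda,n)$.

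A \emph{kind} is a set $\Lambda\subseteq\Gamma\times\Omega$ that projects onto both factors. A block \emph{has kind} $\Lambda$ under $B$ if the pairs $(\gamma,B(\lambda))$ on its lines are exactly the members of $\Lambda$, each occurring infinitely often. Two kinds are
\[
\Lambda^+=\{(\gamma,\beta):\val(\beta)=\val(\gamma^0)\},\qquad
\Lambda^-=\{(\gamma,\beta):\val(\beta)=\val(\gamma^0)+\tfrac12\}.
\]
For either pair $(A^e,B)$, all points on a block of kind $\Lambda^+$ read $0$, and all points on a block of kind $\Lambda^-$ read $1/2$.

Define countably branching trees $\tr_h,\fa_h$ of height $h$ with signed leaves. The tree $\tr_0$ is a positive leaf and $\fa_0$ is a negative leaf. All immediate subtrees of $\tr_{h+1}$ are copies of $\fa_h$. One immediate subtree of $\fa_{h+1}$ is a copy of $\tr_h$, and the others are copies of $\fa_h$.

A stack is \emph{regular} under $B$ if its tree can be signed as a copy of $\tr_D$ or $\fa_D$ so that the positive blocks have a common kind and the negative blocks have a common kind. If these kinds are $\Lambda^+$ and $\Lambda^-$ respectively, the stack is \emph{true} in the case of $\tr_D$ and \emph{false} in the case of $\fa_D$. By induction on $h$, the formula $\psi_{D-h}$ then holds on the copies of $\tr_h$ and fails on the copies of $\fa_h$. So all cells of a true stack are true, and all cells of a false stack are false.

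The \emph{line structure} $\LL(B)$ has the lines as elements and unary predicates for the possible values of $\gamma$ and of $B(\lambda)$. Its binary relations record whether two lines are in the same component and, if so, which equalities hold between their indices $i,j$. For lines in the same stack they also record whether the first $k$ entries of $\nu$ agree, for each $k\le D$. The frame $W(M)$, together with $A^0,A^1,B$, is interpreted in $\LL(B)$ uniformly in $B$.

A component is \emph{plain} if all its stacks are regular and all but finitely many are false. There are countably many isomorphism types of plain components. Let $\BB_0$ be the set of fillings in which every component is plain and every such type occurs infinitely often. The structures $\LL(B)$ with $B\in\BB_0$ are all isomorphic. Moreover, $\BB_0$ is closed under refilling finitely many stacks so that they stay regular.

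Take a member of $\BB_0$. In each component choose an index $i$ such that the stacks $(i,j)$ and $(j,i)$ are false for all $j\ne i$, and make all the stacks $(i,j)$ true. Call the result $B^*$, and put $\BB=\BB_0\cup\{B^*\}$. For $e\in\{0,1\}$ we have
\begin{equation}\label{facts}
\theta_d(A^e,A^{1-e}),\qquad\theta_d(A^e,B^*),\qquad\neg\theta_d(A^e,B)\quad\text{for all }B\in\BB_0 .
\end{equation}
The first holds because carries preserve values. The second holds because the points with the chosen index $i$ are certificates. The third holds because some component has only false stacks.

An item \emph{over} $B$ is one that is bare or is owned by $A^0$, $A^1$ or $B$.

\st{Lemma 4.1} For $B\in\BB$, the structure $\LL(B)$ is pseudofinite. Hence every $S\in\Cmp$ is a preorder on the items over $B$.

\pf Up to isomorphism, we may give the exceptional subtree in each copy of $\fa_{h+1}$ the index $0$. Within a component, the kind of the block $(i,j,\nu)$ then depends only on equalities between its entries and finitely many constants. The component is therefore interpreted with parameters in the pure set $\N$, by tuples $(i,j,\nu,y)$ tagged with members of the appropriate kind. So $\LL(B)$ is a disjoint union of pseudofinite structures. The second assertion is a first-order property of $(W(M),A^0,A^1,B)$ that holds for any three subsets of a finite frame.\eop

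The \emph{diagram} of a tuple of points over $B$ consists of their positions and the atomic type of their lines in $\LL(B)$. The diagram of a tuple of items consists of their tags, the diagram of their concatenated supports, and the information whether each item is bare or owned by $A^0$, by $A^1$ or by the filling. There are finitely many diagrams of each length. So, for fixed tags, owners and positions, a condition that depends only on the diagram is given by a quantifier-free formula of $\LL(B)$, the same for all $B\in\BB$.

\st{Lemma 4.2} Let $B,B'\in\BB$, and let $\bar p$ over $B$ and $\bar p'$ over $B'$ have the same diagram. There are two permutations of the lines that preserve the binary relations of the line structure and send $\bar p$ to $\bar p'$, one preserving $\gamma$ and the other carrying $B$ to $B'$. Consequently, the truth of a formula about items that mentions only $A^0,A^1$, or only the filling, depends only on the diagram. The same holds for every test.

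\pf The correspondence between the tuples extends successively to a permutation of the components, a bijection of the indices in corresponding components, and a tree isomorphism between corresponding stacks. It remains to choose bijections between corresponding blocks, extending the finitely many prescribed values. In every block, each $\gamma$ and each word occurs on infinitely many lines. So these bijections can be chosen to preserve $\gamma$, or instead to carry $B$ to $B'$. Either permutation induces an automorphism of $W(M)$.\eop

\st{Lemma 4.3} For every $B\in\BB$ and every tuple $\bar\lambda$ of lines there is $\tilde B\in\BB_0$ with $(\LL(B),\bar\lambda)\equiv_{d+1}(\LL(\tilde B),\bar\lambda)$.

\pf Regard $\tr_h$ and $\fa_h$ as line structures, with blocks of kinds $\Lambda^+$ and $\Lambda^-$ at the leaves. We claim that $\tr_h\equiv_k\fa_h$ implies $\tr_{h+2}\equiv_{k+1}\fa_{h+2}$.

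Both larger trees have infinitely many immediate subtrees $\fa_{h+1}$, and $\fa_{h+2}$ has in addition one subtree $\tr_{h+1}$. Duplicator copies isomorphically the part of the first move that lies in subtrees $\fa_{h+1}$. Any part that lies in $\tr_{h+1}$ meets finitely many copies of $\fa_h$, and she copies it into copies of $\fa_h$ inside an unused $\fa_{h+1}$. Her answer extends to a bijection between the subtrees of height $h$ that respects having a common parent, and under which the subtrees containing chosen elements correspond isomorphically. All other corresponding subtrees are $\equiv_k$-equivalent. She wins the remaining rounds by playing in each pair separately.

Since $\tr_0\equiv_0\fa_0$ and $D=2d+2$, a true stack and a false stack are $\equiv_{d+1}$-equivalent. If $B\in\BB_0$, take $\tilde B=B$. If $B=B^*$, undo the changes that produced it, except on the stacks meeting $\bar\lambda$. The result is in $\BB_0$. Relations between lines in different stacks depend only on the stacks, so Duplicator wins by playing in each stack separately.\eop

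\subsection{Long Chains}

An \emph{$N$-chain} for $S\in\Cmp$ over $B$ is a tuple $(u_0,\dots,u_N,w)$ of items such that $w$ is owned by $B$, the owners of the $u_k$ alternate between $A^0$ and $A^1$, and
\[
u_N\;S\;u_{N-1}\;S\;\cdots\;S\;u_0\;S\;w .
\]
We write $w[C]$ for $w$ with its owner replaced by the filling $C$. The lines through the supports of a tuple of items are its \emph{support lines}. Put $g=2|\Gamma|$.

\st{Lemma 4.4 (Blurring Lemma)} Let $(u_0,\dots,u_{2g},w)$ be a chain for $S\in\Cmp$ over $B\in\BB_0$. If $(u'_0,\dots,u'_{2g},w')$ has the same diagram over $B'\in\BB_0$, then $S(u'_{2g},w')$.

\pf The first permutation in Lemma 4.2 preserves $A^0$, $A^1$ and the class $\BB_0$. After applying its inverse, we may assume that $u'_k=u_k$, that $w'=w[B']$, and that $B$ and $B'$ agree on the support lines of the chain. Let $A^{e_k}$ be the owner of $u_k$.

We only alter components that contain a support line. Call a stack in such a component \emph{active} if it contains a support line or fails to be false under $B$ or under $B'$. There are finitely many active stacks. All fillings considered below belong to $\BB_0$, agree with $B$ on the support lines, and make the other stacks of these components false.

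Let $Z_k$ be the set of layers at distance at most $\rho$, around the cycle of their component, from a layer meeting the support of $u_k$, $u_g$ or $w$. Then $Z_g\subseteq Z_k$ and $|Z_k|\le\ell$. A \emph{window} of $Z_k$ is a maximal run of consecutive layers of $Z_k$ in one component. We also regard it as an arc $I$ of $\Z/L$. At step $k$, a kind $\Lambda$ \emph{shows} on $I$ the pairs $(\gamma^{e_k}|_I,\beta|_I)$ with $(\gamma,\beta)\in\Lambda$.

\emph{Step 1: locality.} Suppose that at step $k$ each block of an active stack shows the same pairs under $C$ as under $C'$, on every window of $Z_k$ in its component. Then
\begin{equation}\label{local}
S(u_k,w[C])\iff S(u_k,w[C']).
\end{equation}
To see this, fix a window $I$. Each pair shown by a block occurs on infinitely many of its lines. So in each active stack we can permute the lines of each block to match the pairs under $C$ with those under $C'$, while fixing the support lines. In every other stack of the component, use an isomorphism between the two false stacks. Apply the resulting permutation to the layers of $I$. No relation of $M$ connects different windows, so we may do this independently for each window. We obtain an isomorphism between the restrictions of $(M,A^{e_k},C)$ and $(M,A^{e_k},C')$ to $Z_k$ that fixes the supports of $u_k$ and $w$. These restrictions contain the $\rho$-neighbourhoods of the supports. The whole structures are isomorphic because $C,C'\in\BB_0$. Locality gives \eqref{local}.

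\emph{Step 2: saturation.} To \emph{saturate} a filling at step $k$, treat each block of an active stack as follows. Replace its kind $\Lambda$ by the set of all $(\gamma,\beta)\in\Gamma\times\Omega$ such that $\Lambda$ shows $(\gamma^{e_k}|_I,\beta|_I)$ on every window $I$ of $Z_k$ in its component. The new kind contains $\Lambda$, so the block can be refilled with it without changing the words on support lines. Stacks stay regular, and the pairs shown at step $k$ are unchanged.

Start with $B$ and saturate at steps $0,1,\dots,g-1$, obtaining $C$. At step $k$, \eqref{local} preserves the comparison of $u_k$ with $w$, and transitivity then gives the comparison of $u_{k+1}$ with $w$. Hence $S(u_g,w[C])$.

Start with $B'$ and saturate at steps $2g,2g-1,\dots,g+1$, obtaining $C'$. Undoing these saturations one at a time, and using transitivity before each application of \eqref{local}, we see that $S(u_g,w[C'])$ implies $S(u_{2g},w[B'])$.

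It remains to apply \eqref{local} to $C$ and $C'$ at step $g$. For this it suffices to prove the following. Under either filling, if $\Lambda$ is the kind of a block of an active stack, $I$ is a window of $Z_g$ in its component, and $b$ is any string of digits on $I$, then the set
\[
Q=\{\gamma:\ (\gamma,\beta)\in\Lambda\text{ for some }\beta\text{ with }\beta|_I=b\}
\]
is all of $\Gamma$.

\emph{Step 3: connectedness.} We follow $Q$ through the $g$ saturations. It is initially nonempty and never shrinks. Let $I_k$ be the window of $Z_k$ containing $I$. All the $I_k$ lie in one arc $J$ of at most $2\ell-1<L$ positions.

Suppose that $\gamma'\in Q$ before step $k$, with witness $\beta'$, and that $\gamma^{e_k}$ and $\gamma'^{\,e_k}$ agree on $J$. Choose $\beta$ with $(\gamma,\beta)$ in the current kind, and overwrite it on $I_k$ with $\beta'$. Together with $\gamma$, the new word belongs to the saturated kind. So $\gamma\in Q$ after step $k$.

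Join two members of $\Gamma$ if their first words agree on $J$ or their second words agree on $J$. This graph is connected. Indeed, $(\alpha,\alpha')$ is joined to $(\alpha,\alpha)$ and to $(\alpha',\alpha')$, so two diagonal pairs are connected if their words agree on $J$ or differ by a carry. Given a word that is not zero on $J$, set its digits outside $J$ to zero and perform a carry at its last nonzero digit in $J$. Its restriction to $J$ decreases lexicographically. Repeating this, we reach the zero word.

Since $e_k$ alternates, $Q$ grows during any two consecutive steps unless it is already $\Gamma$. After $g=2|\Gamma|$ steps it is $\Gamma$.\eop

The Blurring Lemma uses only definability and transitivity. For generated comparisons we now extend it from $\BB_0$ to $\BB$.

\st{Definition 4.5} A comparison $S\in\Cmp$ is \emph{$N$-tame} if the following holds for all $B,B'\in\BB$. Whenever $(u_0,\dots,u_N,w)$ is a chain for $S$ over $B$ and $(u'_0,\dots,u'_N,w')$ has the same diagram over $B'$, we have $S(u'_N,w')$.
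\medskip

By transitivity, the last $N+1$ items $u_k$ of a longer chain form an $N$-chain with $w$. So an $N$-tame comparison is $N'$-tame for all $N'\ge N$.

\st{Lemma 4.6 (Exchange Lemma)} Let $S\in\Cmp$ arise by (G2) from a constructor $\kappa$ of depth at most $d$ and comparisons $S_1,\dots,S_m\in\Cmp$ on $U$. Suppose that the $S_i$ and their converses are $N$-tame, with $N\ge2$. Let $(v_0,\dots,v_{2N},w)$ be a chain for $S$ over $B\in\BB$, with support lines $\bar\lambda$. If $B'\in\BB$ and $(\LL(B),\bar\lambda)\equiv_{d+1}(\LL(B'),\bar\lambda)$, then $S(v_{2N},w[B'])$.

\pf For each $C\in\BB$ we build an input $\UU(C)$ for $\kappa$.

\emph{Step 1: the input.} Arrange \emph{nodes} $*,0,1,\dots,N$ along a path, in this order. Attach $C$ to $*$, and attach the owner of $v_k$ to $k$. The domain of $\UU(C)$ consists of the bare items of $U$, which form $O$, and, at each node, a separate copy of the items of $U$ owned by the attached set. Tests and the relations $S_i$ are evaluated on the underlying items.

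Let $x,y$ lie at the nodes $N$ and $*$, in either order. Call $(x,y)$ \emph{$i$-forced} if there is a tuple $\bar p$ of at most $Nr$ points such that $S_i(x',y')$ holds for every $(x',y',\bar p')$, over any member of $\BB$, with the same diagram as $(x,y,\bar p)$. This is expressed by an existential formula of $\LL(C)$ that does not depend on $C$.

An \emph{$i$-step} is a pair $(x,y)$ with $S_i(x,y)$ such that one of $x,y$ is bare, or their nodes are equal or adjacent, or the pair is $i$-forced. Interpret $\preceq_i$ as the transitive closure of the $i$-steps. It is a preorder, and by Lemma 4.1 it implies $S_i$. Adjacent nodes carry distinct sets. Hence:
\begin{equation}\label{edge}
\parbox{0.82\textwidth}{on $O$ together with two adjacent nodes, $\UU(C)$ is an exact copy of the corresponding part of the structure used in (G2).}
\end{equation}

A path of $i$-steps through a bare item can be shortened to at most two steps. The part of a path between two visits to one node can be shortened to one step. So paths of bounded length suffice, and $\UU(C)$ is interpreted in $\LL(C)$. It is therefore pseudofinite, and remains so when expanded by subsets definable in $\LL(C)$ with parameters. By Definition 2.2, $\kappa$ is transitive on such subsets.

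\emph{Step 2: the end nodes.} For $x$ at $N$ and $y$ at $*$, we claim that $x\preceq_i y$ if and only if
\begin{enumerate}[label=(\alph*),leftmargin=3em]
\item $S_i(x,z)$ and $S_i(z,y)$ for some bare $z$; or
\item $S_i(x,x_1)$ and $S_i(y_1,y)$ for some $i$-forced pair with $x_1$ at $N$ and $y_1$ at $*$.
\end{enumerate}
Each condition gives a path. Conversely, a path through a bare item gives (a). On a path without bare items, let $y_1$ be the first element at $*$, and let $x_1$ be the last element at $N$ before it. Then $S_i(x,x_1)$ and $S_i(y_1,y)$. If $x_1,y_1$ are consecutive, they form an $i$-forced pair. Otherwise the path between them passes through all the nodes $N-1,\dots,0$, and its first visits to them occur in this order. Let $u_k$ be the element at the first visit to $k$. Then $(u_0,\dots,u_{N-1},x_1,y_1)$ is an $N$-chain for $S_i$. By tameness, the supports of $u_0,\dots,u_{N-1}$ witness that $(x_1,y_1)$ is $i$-forced. This proves the claim. The relation $y\preceq_i x$ is described in the same way, using the converse of $S_i$.

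By Lemma 4.2, the tests depend only on diagrams, and so do the instances of $S_i$ that involve at most one owner. Thus the part of $\UU(C)$ consisting of $O$ and the nodes $N,*$ is interpreted in $\LL(C)$ by formulas independent of $C$. Its elements are tagged tuples of lines, the formulas for $\preceq_i$ are existential, and all other formulas are quantifier-free.

Write $P_v^k$ for the copy of $P_v$ in $O$ and the node $k$. By Lemma 4.2, the sets $P^N_{v_N}$ and $P^*_{w[C]}$ have quantifier-free definitions from $\bar\lambda$ that are independent of $C$. Since $\kappa$ is relativized and has depth at most $d$, the statement
\begin{equation}\label{ends}
\UU(C)\models\kappa\bigl(P^N_{v_N},P^*_{w[C]}\bigr)
\end{equation}
is expressed in $(\LL(C),\bar\lambda)$ by one formula of depth at most $d+1$.

\emph{Step 3: traversing the path in both directions.} In $\UU(B)$, the given chain and \eqref{edge} show that $\kappa$ holds between consecutive terms of
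\[
P^N_{v_N},\ P^{N-1}_{v_{N-1}},\ \dots,\ P^0_{v_0},\ P^*_{w}.
\]
By transitivity, \eqref{ends} holds for $C=B$. By Step 2 it holds for $C=B'$.

The items $v_k$ and $v_{2N-k}$ have the same owner. So in $\UU(B')$ we can form the sequence
\[
P^0_{v_{2N}},\ P^1_{v_{2N-1}},\ \dots,\ P^N_{v_N},\ P^*_{w[B']}.
\]
Again $\kappa$ holds between consecutive terms, by \eqref{ends} for the last pair and by \eqref{edge} for the others. Transitivity gives $\kappa(P^0_{v_{2N}},P^*_{w[B']})$. The nodes $0$ and $*$ are adjacent, so \eqref{edge} gives $S(v_{2N},w[B'])$.\eop

\subsection{The Main Theorem}

\st{Lemma 4.7} Every $S\in\Cmp$ is $N$-tame for some $N$.

\pf We use induction on the derivation, treating each comparison together with its converse. Tests are $0$-tame by Lemma 4.2. If $S$ arises by (G2) from $\kappa(P,Q)$, its converse arises from $\kappa(Q,P)$, a constructor of the same depth. So it suffices to treat $S$. Choose $N\ge2$ such that the $S_i$ and their converses are $N$-tame, and put $n=4N+2g$.

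Let $(v_0,\dots,v_n,w)$ be a chain for $S$ over $B\in\BB$, and let $(v'_0,\dots,v'_n,w')$ have the same diagram over $B'\in\BB$. By Lemma 4.2, $S(v'_{k+1},v'_k)$ for all $k<n$. Apply Lemma 4.3 to the support lines of the two tuples to obtain $\tilde B,\tilde B'\in\BB_0$. Passing to these fillings does not change the diagrams.

The Exchange Lemma, from $B$ to $\tilde B$, gives $S(v_{2N},w[\tilde B])$. The Blurring Lemma, applied to the chain $(v_{2N},\dots,v_{2N+2g},w[\tilde B])$, gives $S(v'_{2N+2g},w'[\tilde B'])$. The Exchange Lemma, from $\tilde B'$ to $B'$, applied to the chain $(v'_{2N+2g},\dots,v'_n,w'[\tilde B'])$, gives $S(v'_n,w')$. So $S$ is $n$-tame.\eop

\st{Theorem 4.8 (Non-generation)} No lifting generated by constructors of depth at most $d$ is finitely equivalent to $\theta_d$.

\pf Suppose that $\sigma$ is finitely equivalent to $\theta_d$. By Lemma 4.1, the two liftings agree on the nonempty sets $A^0,A^1,B$, for each $B\in\BB$. Choose $N$ such that $\sigma$ is $N$-tame. By \eqref{facts}, the alternating sequence $A^0,A^1,A^0,\dots$ of length $N+1$ forms an $N$-chain for $\sigma$ with $w=B^*$. Its items have empty supports, so its diagram is unchanged when $B^*$ is replaced by any $B\in\BB_0$. Tameness gives $\sigma(A^e,B)$ for some $e$. Hence $\theta_d(A^e,B)$, contrary to \eqref{facts}.\eop

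Theorems 3.5 and 4.8 together prove the Main Theorem.

\st{Corollary 4.9} No finite family of constructors generates all singleton-conservative, preorder-preserving first-order liftings, whether equivalence is required on all frames or only on finite frames. Up to either equivalence, the classes of preorder-preserving liftings generated by constructors of depth at most $d$, for $d=1,2,\dots$, form an increasing sequence that never stabilizes and whose union contains every preorder-preserving lifting.

\pf A finite family has bounded depth, and equivalence on all frames implies finite equivalence. The second assertion follows from the Main Theorem and Proposition 2.5.\eop

\section{Conclusion}

The common-test form cannot be completed by finitely many first-order principles for building preorders from preorders. Adding the operations of Table 1.1, or any other family of constructors of bounded depth, still leaves out a singleton-conservative rule for breaking Egli--Milner ties. The omission is already visible on finite frames.

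The theorem concerns generation in the sense of Definition 2.4. It does not exclude descriptions of other kinds; for instance, the preorder-preserving sentences are recursively enumerable by the completeness theorem. Our proof also makes essential use of incomparability, both between worlds and between sets. It leaves open whether a finite basis exists when the frames are total preorders, or when the lifted preference is required to be total.

\end{document}
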